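# Local Optimality and Exact Degeneracy of Unstable Discrete Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schweinberger (2011) proved that unstable discrete exponential family distributions concentrate on their ε-modes. We sharpen this theorem in three steps. First, a draw from any discrete exponential family on a finite alphabet is nearly optimal at all Hamming distances simultaneously. Second, for Markov graphs with edge, triangle, and finitely many star terms, and parameters that do not depend on the number of nodes, we locate the probability mass at every non-Bernoulli parameter. It lies on the complete graph, on Turán graphs, on bipartite graphs, or on sparse graphs of explicit typical degree or their complements. Except on countably many rays, this decides whether ε-modes can be replaced by exact modes. Third, consider models with an edge term and fixed negative weights on subgraphs whose least chromatic number is $r+1\ge3$. These concentrate on $r$-colorable graphs if and only if one of the subgraphs becomes $r$-colorable on deleting an edge.

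Key words: degeneracy, exponential family random graph models, Markov graphs, Turán graphs, Markov chain Monte Carlo.

## 1 Introduction

Some of the most natural models of relational data, including the Markov graphs of Frank and Strauss (1986), place almost all of their mass on graphs unlike any observed network. Following Strauss (1986) and Handcock (2003), Schweinberger (2011) traced this behavior to instability: the range of the log probabilities outgrows the number of variables. His Theorem 2 states that an unstable distribution concentrates on its ε-modes, the outcomes whose log probability falls short of the maximum by less than a fraction ε of the range. Kaplan et al. (2020) extended the theorem to all positive distributions on finite product spaces.

The set of ε-modes can be large. Under a negative triangle parameter, it contains every graph of sufficiently low triangle density. Two questions therefore remain. When does the mass sit on the exact modes? And where does it go when several unstable statistics compete? Theorem 5 of Schweinberger (2011) addresses the second question only when one statistic dominates the others.

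Partial answers are known. Collapse to the complete graph under positive dependence goes back to Strauss (1986) and Handcock (2003). Chatterjee and Diaconis (2013) and Yin et al. (2016) found multipartite structure in iterated limits of the number of nodes and the parameters. The closest result is due to Tousinejad and Koponen (2026). They proved that fixed negative weights on cliques of size at least three, without an edge term, make the graph $r$-colorable with probability tending to 1, where $r+1$ is the smallest penalized size. The preprint arXiv:2612.21916 separates sparse from complete behavior, and computes sparse free energies, for a 2-star penalty and a triangle reward scaled by powers of the number of nodes. The cases of our Theorem 2 with a negative 2-star parameter, a non-negative triangle parameter, and no higher stars overlap with that work.

We first prove a local form of Schweinberger's theorem that holds for all families on finite alphabets (Theorem 1). With its help we classify all Markov graphs with finitely many star terms and fixed parameters (Theorem 2). The classification includes infinitely many open regions on which the distribution is, up to an exponentially small error, uniform on the labelings of one Turán graph. We then extend the theorem of Tousinejad and Koponen from cliques to all non-bipartite graphs with a critical edge, allow any edge parameter, obtain an exponential rate, and show that a critical edge is necessary (Theorem 3).

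Several methods are borrowed. Theorem 1 is an elementary Peierls-type argument. Correcting an approximate structure first at nodes and then at pairs is the stability method of Simonovits (1968), as developed for deterministic problems by Pikhurko et al. (2019) and Liu et al. (2023). Theorem 3 adapts the strategy used for hard constraints by Prömel and Steger (1992).

Section 2 states the theorems. Sections 3 and 4 give consequences for simulation and inference, and Section 5 treats specific models. Proofs are in the Appendix.

## 2 Instability, local optimality, and exact degeneracy

Let $Y$ take values in $\mathcal Y_N=\mathcal Z^N$, where $|\mathcal Z|=M\ge2$, with probability mass function

$$p_\theta(y)=\exp[q_\theta(y)-\psi_N(\theta)],\qquad q_\theta(y)=\eta_N^T(\theta)\,g_N(y).\tag{1}$$

We usually write $q$ for $q_\theta$. Let $S_N$ and $I_N$ be the maximum and minimum of $q$, and call $\Delta_N(y)=S_N-q(y)$ the deficit of $y$. The modes are the outcomes of deficit 0. The distribution is unstable if $(S_N-I_N)/N\to\infty$. Schweinberger's theorem says that $\Delta_N(Y)/(S_N-I_N)$ then tends to 0 in probability.

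**Definition: exact degeneracy.** A distribution is exactly degenerate if $P_\theta(\Delta_N(Y)=0)\to1$ as $N\to\infty$. □

### 2.1 Examples

Consider undirected graphs $y$ on $n$ nodes, so that $N=n(n-1)/2$. Let $d_v$ be the degree of node $v$. Let $e(y)$, $t(y)$, and $s_j(y)=\sum_v\binom{d_v}{j}$ count edges, triangles, and $j$-stars. A *Markov graph of order $K$* has

$$q(y)=\theta_1e(y)+\sum_{j=2}^K\theta_js_j(y)+\tau\,t(y),\tag{2}$$

where $K\ge2$, and $\theta_K\ne0$ if $K\ge3$. A *subgraph penalty model* has

$$q(y)=\theta_1e(y)-\sum_{j=1}^J\beta_j\,c_{H_j}(y),\qquad \beta_1,\dots,\beta_J>0,\tag{3}$$

where $c_H(y)$ counts the subgraphs of $y$ isomorphic to $H$.

In both models, $K$, the graphs $H_j$, and all parameters are fixed as $n$ grows. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-\exp[-cn]$ for some $c>0$ and all large $n$. A *Turán graph with $k$ parts* is a complete $k$-partite graph whose part sizes differ by at most 1.

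### 2.2 Local optimality

Let $\rho$ be Hamming distance, and let $A_N(j)=\binom Nj(M-1)^j$ be the size of a sphere of radius $j$.

**Theorem 1.** For every distribution (1), every $N$, and every $a>0$, with probability at least $1-\exp[-a]$,

$$q(x)-q(Y)\le\log A_N(\rho(x,Y))+\log N+a\quad\text{for all }x\in\mathcal Y_N.\ \square\tag{4}$$

Taking $x$ to be a mode gives $\Delta_N(Y)\le N\log M+\log N+a$, which implies Schweinberger's theorem and is implicit in its proof. The additional content of (4) lies at short distances, where the allowance is of order $\rho(x,Y)\log N$ instead of $N$.

The sphere size cannot be reduced. Let $q=\log A_N(j)$ at one point, $q=0$ on the sphere of radius $j$ around it, and let $q$ be very negative elsewhere. Then the gap $\log A_N(j)$ occurs with probability close to $1/2$.

**Corollary 1.** Let $\mathcal A\subseteq\mathcal Y_N$. If every $y\notin\mathcal A$ admits $x\neq y$ with $q(x)-q(y)\ge\lambda_N\,\rho(x,y)$, then $P_\theta(Y\notin\mathcal A)\le MN^2\exp[-\lambda_N]$. □

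The logarithmic size required of $\lambda_N$ is of the right order. Independent Bernoulli variables with natural parameter $\lambda_N>0$ are unstable once $\lambda_N\to\infty$, but are exactly degenerate only if $\lambda_N-\log N\to\infty$.

### 2.3 Exact degeneracy

Define the decreasing sequence

$$w_1=\infty,\qquad w_k=\frac{2k+1}{(3k+2)(k-1)}\quad(k\ge2).$$

**Theorem 2.** Consider a Markov graph (2) with $K\ge3$ or $(\theta_2,\tau)\ne(0,0)$. It is unstable, and exactly one of the following cases applies. Statements about modes refer to large $n$.

**(a) Complete graph.** Suppose that one of the following holds:

- $K\ge3$ and $\theta_K>0$;
- $K=2$ and $3\theta_2+\tau>\max(\theta_2,0)$;
- $K=2$, $\theta_2<0$, $\tau=-3\theta_2$, and $\theta_1>0$.

Then the complete graph is the unique mode, and $Y$ is complete w.o.p.

**(b) Turán graphs.** Suppose that $K=2$, $\theta_2>0$, and $w=-\tau/\theta_2-2>0$. If $w_k<w<w_{k-1}$, the modes are the Turán graphs with $k$ parts, and $Y$ is one of them w.o.p. If $w=w_k$, the same holds with $k$ parts when $\theta_1<\theta_2$, and with $k+1$ parts when $\theta_1>\theta_2$. If $w=w_k$ and $\theta_1=\theta_2$, then w.o.p. $Y$ is a Turán graph with $k$ or $k+1$ parts.

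**(c) Bipartite graphs.** Suppose that $K=2$, $\theta_2=0$, and $\tau<0$. Then $Y$ is bipartite w.o.p. If $\theta_1=0$, then $Y$ is a mode w.o.p. If $\theta_1\ne0$, there are $c,C>0$ such that $cN\le\Delta_N(Y)\le CN$ w.o.p.

**(d) Sparse graphs.** Suppose that one of the following holds:

- $K\ge3$ and $\theta_K<0$;
- $K=2$, $\theta_2<0$, and $\tau<-3\theta_2$;
- $K=2$, $\theta_2<0$, $\tau=-3\theta_2$, and $\theta_1\le0$.

Put

$$\delta_n=\left[\frac{(K-1)!\,\log n}{2|\theta_K|}\right]^{1/(K-1)}.$$

For every $\epsilon>0$, with probability tending to 1, all but $\epsilon n$ nodes satisfy $|d_v-\delta_n|\le\epsilon\delta_n$. Moreover,

$$\frac{\Delta_N(Y)}{n\,\delta_n\log n}\longrightarrow\frac1{2K}\quad\text{in probability}.\tag{5}$$

**(e) Complements of sparse graphs.** Suppose that $K=2$, $\theta_2>0$, and $\tau=-2\theta_2$. Then the conclusions of (d) hold with degrees taken in the complement of $Y$. □

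Thus ε-modes can be replaced by exact modes in (a), in (b) off the rays $\{w=w_k,\ \theta_1=\theta_2\}$, and in (c) with $\theta_1=0$. They cannot be so replaced in (c) with $\theta_1\neq0$, in (d), or in (e), and there the theorem gives the true order of the deficit.

**Theorem 3.** Consider a subgraph penalty model (3) in which the least chromatic number of $H_1,\dots,H_J$ is $r+1\ge3$.

(a) Suppose that some $H_j$ has a *critical edge*, meaning an edge whose deletion leaves it $r$-colorable. Then w.o.p. $Y$ has exactly one partition into $r$ independent sets, and each of these has at least $n/(2r)$ nodes. In particular, all penalized statistics vanish w.o.p. For some $c>0$ and large $n$, the distribution of $Y$ is within $\exp[-cn]$ in total variation of the Bernoulli model with natural parameter $\theta_1$ conditioned on $r$-colorability.

(b) If no $H_j$ has a critical edge, then $Y$ is $r$-colorable with probability $O(n^{-2})$. □

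## 3 Impact on MCMC simulation

Schweinberger (2011) argued that chains with unstable stationary distributions may become trapped. In the multipartite cases this can now be proved, whatever the transition probabilities.

**Corollary 2.** In the settings of Theorem 2(b), 2(c), and 3(a), there is $c>0$ with the following property. For large $n$, every Markov chain that has stationary distribution $P_\theta$ and changes at most one pair per step has worst-case total variation mixing time at least $\exp[cn]$. □

## 4 Impact on statistical inference

Corollaries 1 and 2 of Schweinberger (2011) move rescaled mean-value parameters toward the boundary of their range. Theorem 2 places the observation itself on the boundary.

**Corollary 3.** In cases (a), (b), and (c) of Theorem 2, the maximum likelihood estimate of $(\theta_1,\dots,\theta_K,\tau)$ fails to exist w.o.p. Suppose, in addition, that two parameter vectors both belong to (a), or both belong to (b) with the same unique number of parts, or both belong to (c) with the same $\theta_1$. Then their distributions are within $\exp[-cn]$ in total variation, for some $c>0$ and large $n$. □

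Hence no estimator is consistent on these regions, even if it is given $\exp[o(n)]$ independent graphs.

## 5 Applications to relational data

We specialize to the three Markov models of Schweinberger (2011, Results 1–3).

**Result 1.** In the model with edges and 2-stars, $Y$ is complete w.o.p. if $\theta_2>0$. If $\theta_2<0$, most degrees are asymptotic to $\log n/(2|\theta_2|)$, and the deficit is asymptotic in probability to $n(\log n)^2/(8|\theta_2|)$. □

**Result 2.** In the model with edges and triangles, $Y$ is w.o.p. complete if $\tau>0$ and bipartite if $\tau<0$. The latter conclusion persists if triangles are replaced by cycles of any fixed odd length. □

**Result 3.** In the model with edges, 2-stars, and triangles, take $\theta_1=-1$ and $\theta_2=1$, as in Schweinberger's simulations. Then w.o.p. $Y$ is as follows. □

| Triangle parameter | $Y$ | Limiting triangle density |
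|---|---|---|
| $\tau\le-21/8$ | Turán, 2 parts | $0$ |
| $-21/8<\tau\le-51/22$ | Turán, 3 parts | $2/9$ |
| $-2-w_{k-1}<\tau\le-2-w_k$ | Turán, $k$ parts | $(k-1)(k-2)/k^2$ |
| $\tau>-2$ | complete | $1$ |

Competing unstable statistics can therefore freeze the graph while the triangle density stays away from both 0 and 1. Theorem 2 also covers the line $\tau=-3\theta_2$, which Schweinberger's Result 3 leaves out. That line is unstable too, unless $\theta_2=0$.

## 6 Discussion

Instability alone yields concentration on ε-modes. For Markov graphs of finite order with fixed parameters, we have seen that the mass is often confined to a single isomorphism class, and we have described the alternatives.

Theorems 2 and 3 are asymptotic and do not cover curved models. On the rays $\{w=w_k,\ \theta_1=\theta_2\}$ we have not decided between the two competing Turán graphs. For penalties without a critical edge, we have not decided whether the penalized statistics vanish.

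## A Appendix: proofs

**Proof of Theorem 1.** For $1\le j\le N$, let $\mathcal B_j$ consist of the outcomes $y$ for which (4) fails at some $x=x(y)$ at distance $j$. For these outcomes,

$$p_\theta(y)\le \frac{\exp[-a]}{NA_N(j)}\,p_\theta(x(y)).$$

Each $x$ equals $x(y)$ for at most $A_N(j)$ outcomes $y$, so $P_\theta(\mathcal B_j)\le\exp[-a]/N$. Sum over $j$. □

**Proof of Corollary 1.** We may assume that $a=\lambda_N-\log(MN^2)>0$. Since $A_N(j)<(MN)^j$ for $j\geq1$, every $y\notin\mathcal A$ violates (4). □

**Preliminaries on graphs.** Below, $n$ is large and $c,C$ are positive constants that may change. Call a graph $y$ *$\kappa$-optimal* if

$$q(x)-q(y)\le\min\{4\rho(x,y)\log n,\ n^2\}+\kappa n\quad\text{for all }x.$$

Modes are $\kappa$-optimal. By Theorem 1, so is $Y$ w.o.p., for each fixed $\kappa>0$.

We use three published results, each for a fixed graph $H$ on $h$ nodes.

- *Removal* (Erdős et al. 1986, Alon et al. 2000). A graph with $o(n^h)$ copies of $H$ can be made $H$-free by deleting $o(n^2)$ edges. A graph with $o(n^h)$ induced copies can be freed of induced copies by changing $o(n^2)$ pairs.
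- *Containers* (Balogh et al. 2015, Saxton and Thomason 2015). Let $H$ have at least two edges and let $\omega>0$. For large $n$, there is a family of at most $\exp[\omega n^2]$ graphs, each with at most $\omega n^h$ copies of $H$, such that every $H$-free graph is a subgraph of a member.
- *Stability* (Simonovits 1968). Let $H$ have chromatic number $r+1\ge3$, and put $E_r=(1-1/r)n^2/2$. For each $\zeta>0$ there is $\zeta'>0$ such that, for large $n$, every $H$-free graph with at least $E_r-\zeta'n^2$ edges can be made $r$-colorable by deleting at most $\zeta n^2$ edges.

**Proof of Theorem 2.** Let $m_j(y)$ be the number of triples of nodes spanning exactly $j$ edges. Then $t=m_3$ and $s_2=m_2+3m_3$, so for $K=2$,

$$q=\theta_1e+\theta_2m_2+(3\theta_2+\tau)m_3.\tag{6}$$

The empty graph has $q=0$. If $K\ge3$, the complete graph has $|q|$ of order $n^{K+1}$. If $K=2$, the complete graph has $q=(3\theta_2+\tau)n^3/6+O(n^2)$, and the bipartite Turán graph has $q=\theta_2n^3/8+O(n^2)$. This proves instability. Sorting by the sign of $\theta_K$ shows that the five cases are exclusive and exhaustive.

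*Case (a).* Let $\mathbf 1$ be the complete graph, and let $\bar e$ count the non-edges of $y$.

Suppose that $K\ge3$. Each pair lies in $2\binom{n-2}{K-1}$ of the $K$-stars of $\mathbf 1$, so $s_K(\mathbf 1)-s_K(y)\ge\frac2K\binom{n-2}{K-1}\bar e$. All other statistics differ by $O(n^{K-2}\bar e)$. Suppose instead that $K=2$ and $3\theta_2+\tau>\max(\theta_2,0)$. At least $(n-2)\bar e/3$ triples are not triangles, and (6) applies. In both situations $q(\mathbf 1)-q(y)\ge cn\bar e$, and Corollary 1 gives the claim.

In the remaining situation, put $\beta=-\theta_2>0$. Then $\Delta_N=\theta_1\bar e+\beta m_2$, so $\mathbf 1$ is the unique mode. Take $\kappa=\beta/100$ and $\epsilon=\min(10^{-4},\theta_1/80)$.

A $\kappa$-optimal graph has $m_2=O(n^2)$. By induced removal, it is within $o(n^2)$ changes of a disjoint union of cliques. Hence there are only $\exp[o(n^2)]$ such graphs. As $p_\theta(y)\le\exp[-\Delta_N(y)]$, w.o.p. $Y$ is $\kappa$-optimal with $\bar e\le\epsilon n^2$.

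Consider such a graph. Let $B$ be the set of nodes with more than $n/10$ non-neighbors, and let $A$ be its complement. Then $|B|\le20\epsilon n\le n/500$. Adding a missing edge inside $A$ would reduce $m_2$ by at least $3n/5-2$, contrary to $\kappa$-optimality. So $A$ is a clique.

If $v\in B$ had $j\ge1$ neighbors in $A$, deleting those $j$ edges would destroy at least $j(n/10-|B|)$ two-edge triples and create at most $j|B|$. This again contradicts $\kappa$-optimality, so no edge joins $A$ and $B$.

There are at most $n^b2^{b^2}$ graphs of this form with $|B|=b$, and each has deficit at least $\theta_1bn/2$. Since $b\le\theta_1n/4$, those with $b\ge1$ have total probability at most $\sum_{b\ge1}(n\exp[-\theta_1n/4])^b$. This proves (a).

*Case (b).* Counting edges in triples gives the Goodman-type identity

$$m_1=3t+(n-2)e-2s_2.\tag{7}$$

Therefore

$$q=\Phi-\frac{\theta_2}2m_1,\qquad\Phi=\Big(\frac{\theta_2n}2+\theta_1-\theta_2\Big)e-\theta_2\Big(w+\frac12\Big)t.$$

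The graphs with $m_1=0$ are the complete multipartite graphs. If the part sizes are $n_i$, then $e=(n^2-\sum n_i^2)/2$ and $t=(n^3-3n\sum n_i^2+2\sum n_i^3)/6$. With $\alpha=\theta_2w/2$ and $\gamma=\theta_2(2w+1)/6$, this gives

$$q=\text{constant}+\sum_i\Big[\Big(\alpha n+\frac{\theta_2-\theta_1}2\Big)n_i^2-\gamma n_i^3\Big],\tag{8}$$

where the constant depends only on $n$ and the parameters.

*Step 1: the limiting problem.* Let $g(x)=\alpha x^2-\gamma x^3$ and $F(x)=\sum_ig(x_i)$. The function $F$ is continuous on the set of sequences $x_1\ge x_2\ge\dots\ge0$ with $\sum x_i\le1$, which is compact under coordinatewise convergence.

Consider a maximizer. Its entries sum to 1, because $g>0$ just to the right of 0. The derivative $g'$ takes a common value $\mu$ at all positive entries, so there are finitely many of them. Here $g'(x)=3\gamma x(\nu-x)$, with $\nu=2w/(2w+1)<1$.

If two positive entries differ, they sum to $\nu$, and $\mu>0$. Since $g(x)+g(\nu-x)$ is constant, merging the two entries gives another maximizer. It has an entry with $g'(\nu)=0$ and, since $\nu<1$, another positive entry with $g'=\mu>0$. This is impossible.

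So every maximizer has $k$ entries equal to $1/k$, for some $k$, and value $\alpha/k-\gamma/k^2$. This value exceeds the one for $k+1$ precisely when $w>w_k$, and equals it when $w=w_k$. The optimal $k$ are thus the one or two integers with $w_k\le w\le w_{k-1}$. They satisfy $k\geq2$ and

$$w(k-1)>1/2,\qquad w(k-2)<1.\tag{9}$$

Fix $\kappa>0$ with $\kappa\le\theta_2/(4k)$ for each optimal $k$, and let $y$ be $\kappa$-optimal. All error terms below are uniform in $y$.

*Step 2: approximate structure.* The function $\Phi$ is maximized by a complete multipartite graph, by the symmetrization argument of Zykov (1949) and Bollobás (1976). To recall it, group the nodes into classes with identical neighborhoods. If two classes are non-adjacent, $\Phi$ is affine in the way their nodes are divided between the two neighborhoods. They can therefore be merged without decreasing $\Phi$, and we repeat until no such classes remain.

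It follows that $S_N=\max\Phi$ and $\Delta_N\ge\theta_2m_1/2$. Thus $m_1(y)=O(n^2)$. By induced removal, $y$ is within $o(n^2)$ changes of a complete multipartite graph. Each change alters $q$ by $O(n)$, so that graph has deficit $o(n^3)$. By (8) and Step 1, its part proportions are within $o(1)$ of a maximizer of $F$. Hence $y$ is within $o(n^2)$ changes of a Turán graph with parts $V_1,\dots,V_k$, for an optimal $k$.

*Step 3: nodes.* Suppose that a node $v$ is joined to a fraction $a_i$ of $V_i$. The terms of $q$ involving edges at $v$ then sum to $\theta_2(n/k)^2G(a)+o(n^2)$, where

$$G(a)=\frac12\Big(\sum_ia_i\Big)^2+(k-1)\sum_ia_i-(w+2)\sum_{i<j}a_ia_j.$$

Rewiring $v$ changes fewer than $n$ pairs, so $\kappa$-optimality gives $G(a)\ge\max_{[0,1]^k}G-o(1)$.

The function $G$ is strictly convex in each coordinate, so its maximizers are 0–1 vectors. Going from $j$ to $j+1$ ones changes $G$ by $k-\frac12-(w+1)j$. By (9), this is positive for $j\le k-2$ and negative for $j=k-1$. The maximizers therefore have exactly one zero.

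Assign each node to the part in which it has $o(n)$ neighbors. Only $o(n)$ nodes change their part. The new parts have sizes $n/k+o(n)$, and every node lies in only $o(n)$ *wrong pairs*, that is, edges within a part or non-edges between parts.

*Step 4: pairs.* Suppose that $u$ and $v$ have degrees $d_u,d_v$ in the absence of the edge $uv$, and $d_{uv}$ common neighbors. Adding $uv$ changes $q$ by $\theta_1+\theta_2(d_u+d_v)+\tau d_{uv}$. Up to $o(n)$, this equals

$$\theta_2\frac nk\,[2-w(k-2)]\ \text{ between parts},\qquad-\theta_2\frac nk\,w(k-1)\ \text{ within a part}.$$

By (9), correcting a wrong pair would increase $q$ by at least $\theta_2n/(2k)-o(n)$. This contradicts $\kappa$-optimality, so $y$ is complete $k$-partite.

*Step 5: part sizes.* At $n_i=n/k+o(n)$, the summand in (8) has second derivative $-\theta_2(n/k)[1-w(k-2)]+o(n)\le-cn$. Thus, if two part sizes differ by at least 2, $q$ is at least $cn$ below its value at the Turán graph.

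There are at most $n^k$ size vectors. Multinomial coefficients are largest at balanced sizes, so each vector is realized by at most $k!$ times as many graphs as the balanced one. The unbalanced graphs therefore have total probability at most $k!\,n^k\exp[-cn]$.

Finally, let $w=w_k$. By (8), the value of $q$ at Turán graphs with $k$ parts exceeds its value at those with $k+1$ parts by

$$\frac{(\theta_2-\theta_1)n^2}{2k(k+1)}+O(n).$$

There are at most $(k+1)^n$ graphs of either kind. This proves (b).

*Case (c).* The triangle has a critical edge, so $Y$ is bipartite w.o.p. by Theorem 3(a), whose proof does not use Theorem 2. If $\theta_1=0$, bipartite graphs are modes. Otherwise put $\pi=1/(1+\exp[-\theta_1])$. Inequality (12) below and Chernoff's bound give $\pi n^2/8\le e(Y)\le(1+\pi)n^2/8$ w.o.p. Comparison with the empty graph if $\theta_1<0$, and with the bipartite Turán graph if $\theta_1>0$, gives $\Delta_N(Y)\ge cN$. Theorem 1 gives the upper bound.

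*Case (d).* Write $L=\log n$, $\delta=\delta_n$, and $D=\delta L^{1/(10(K-1)^2)}$. The function

$$f(x)=xL/2-|\theta_K|x^K/K!$$

has its unique maximum on $[0,\infty)$ at $\delta$, with value $\varphi=(K-1)\delta L/(2K)$. Let $Z_n$ be the sum of $\exp[q]$ over all graphs on $n$ nodes. For $\ell\le n$, let $Z'_\ell$ be the corresponding sum over graphs on $\ell$ nodes with maximum degree at most $D$.

*Step 1: a lower bound.* Let $n/2\le\ell\le n$, $j=\lfloor\delta\rfloor$, and $b=\lfloor\ell/(2j)\rfloor$. Form $j$ left and $j$ right blocks of $b$ nodes each. Place a perfect matching between each left block and each right block. This produces $(b!)^{j^2}$ triangle-free graphs in which all but $O(\delta)$ nodes have degree $j$ and the rest are isolated. Hence

$$\log Z'_\ell\ge\ell\varphi-o(n\delta L).$$

*Step 2: an upper bound.* Consider graphs on $\ell\le n$ nodes with maximum degree at most $D$. If $K=2$, call an edge *heavy* if it lies in at least $L^{3/5}$ triangles, and *light* otherwise. If $K\ge3$, call all edges light. Let $x_v$ and $z_v$ count the light and heavy edges at $v$. We claim that

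$$q\le-|\theta_K|\sum_v\big(x_v^K/K!+x_vz_v\big)+o(n\delta L).\tag{10}$$

For $K\ge3$, the remaining terms of $q$ are $O(nD^{K-1})=o(n\delta L)$. For $K=2$, equation (6) gives $q\le\theta_1e-|\theta_2|m_2$. Moreover,

$$m_2\ge\sum_v\Big[\binom{x_v}2+x_vz_v-L^{3/5}x_v\Big],$$

and $DL^{3/5}=O(L^{17/10})=o(\delta L)$. This proves (10).

Next, there are only $\exp[o(n\delta L)]$ possible sets of heavy edges. To see this for $K=2$, retain each edge independently with probability $L^{-1/5}$. A heavy edge fails to close a path of two retained edges with probability at most $\exp[-L^{1/5}]\le L^{-1/5}$. So, in some outcome, the retained edges and the failing heavy edges form a subgraph $R$ with at most $nDL^{-1/5}$ edges.

There are $\exp[O(nL^{19/10})]$ choices of $R$. Given $R$, the heavy edges are at most $nD$ of the at most $nD^2$ pairs at distance 1 or 2 in $R$. This leaves at most $(3D)^{nD}$ choices. Both counts are $\exp[o(nL^2)]$.

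The sum of $n^{-e}$ over all graphs of light edges is at most $(1+1/n)^N\le\exp[n/2]$. Together with (10), this shows that the sum of $\exp[q]$ over any collection of our graphs is at most

$$\exp\Big[\max\sum_v\big\{f(x_v)-|\theta_K|x_vz_v\big\}+o(n\delta L)\Big],\tag{11}$$

the maximum being over the collection.

Every summand is at most $\varphi$, so $\log Z'_\ell\le\ell\varphi+o(n\delta L)$. Now fix $0<\epsilon<1$, and call $v$ *atypical* if $|d_v-\delta|>\epsilon\delta$. For such a node, either $|x_v-\delta|>\epsilon\delta/2$, or else $K=2$, $x_v\ge\delta/2$, and $z_v>\epsilon\delta/2$. In either case its summand is at most $\varphi-c_\epsilon\delta L$. By (11) and Step 1, graphs with more than $\epsilon n$ atypical nodes contribute a fraction $o(1)$ of $Z'_\ell$, uniformly in $n/2\le\ell\le n$.

*Step 3: adding a node of small degree.* Choose $\epsilon<1/4$ with $(1+\epsilon)^{K-1}\le5/4$, and let $n/2\le\ell<n$. By Step 2, at least half of $Z'_\ell$ comes from graphs having at least $n/4$ nodes of degree at most $(1+\epsilon)\delta$.

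Join a new node to 12 of these nodes. The maximum degree remains at most $D$, and there are at least $cn^{12}$ choices. Since $|\theta_K|\delta^{K-1}/(K-1)!=L/2$, the value of $q$ decreases by at most $12\cdot\frac54\cdot\frac L2+o(L)\le8L$. Hence $Z'_{\ell+1}\ge n^3Z'_\ell$.

*Step 4: adding a node of large degree.* Fix any graph on fewer than $n$ nodes. Consider all ways of attaching a new node $v$ with $d>D$ neighbors. We claim that the exponentials of the resulting increments of $q$ sum to at most $2n$.

If $K\ge3$, the sum $\sum_{j=2}^K\theta_j\binom x{j-1}$ is bounded above on the non-negative integers, and at most $d^2$ triangles are created. The increment is therefore at most $-cd^K$. If $K=2$ and $\tau<-3\theta_2$, the same bound follows from (6), because each pair of neighbors creates a triple with two or three edges. In both cases the sum is at most $\sum_{d>D}n^d\exp[-cd^K]\le1$, since $D^{K-1}/L\to\infty$.

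If $K=2$, $\tau=-3\theta_2$, and $\theta_1\le0$, the increment is at most $-|\theta_2|T$, where $T$ counts the new two-edge triples. For a neighbor $u$ of $v$, let $j_u$ count the other nodes adjacent to exactly one of $u$ and $v$. Then $\sum_uj_u\le2T$, so some neighbor $u$ satisfies $T\ge Dj_u/2$. This neighbor and its $j_u$ exceptional nodes determine the neighborhood of $v$. The sum is therefore at most

$$n\sum_{j\ge0}\big(n\exp[-|\theta_2|D/2]\big)^j\le2n.$$

*Step 5: conclusion.* Any graph can be reduced to one of maximum degree at most $D$ by repeatedly deleting a node whose current degree exceeds $D$. Reversing the deletions and using Step 4 gives

$$Z_n\le\sum_{i\ge0}(2n^2)^iZ'_{n-i}.$$

The terms with $i>n/2$ sum to $o(Z'_n)$ by Steps 1 and 2. Those with $1\le i\le n/2$ are at most $(2/n)^iZ'_n$ by Step 3. Thus $Z_n=(1+o(1))Z'_n$. The claim about degrees now follows from Step 2, and $\log Z_n=(1+o(1))n\varphi$.

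Multiplying all parameters by $s>0$ preserves case (d) and multiplies $\varphi$ by $s^{-1/(K-1)}$. Therefore

$$\frac1{n\varphi}\log E_\theta\exp[(s-1)q(Y)]\longrightarrow s^{-1/(K-1)}-1.$$

The limit has derivative $-1/(K-1)$ at $s=1$. Chernoff's bound, applied on both sides of $s=1$, gives $q(Y)/(n\varphi)\to-1/(K-1)$ in probability.

Finally, $0\le S_N\le Cn$. Indeed, in the first two situations of (d), $q\le\sum_v(C-cd_v^K)$, and in the third, $q\le0$. This proves (5).

*Case (e).* By (6), $q=\theta_1e+\theta_2(m_2+m_3)$. In terms of the complement $\bar y$,

$$q(y)=\text{constant}-\theta_1e(\bar y)-\theta_2s_2(\bar y)+2\theta_2t(\bar y).$$

Since $2\theta_2<3\theta_2$, case (d) applies to $\bar Y$. □

**Proof of Theorem 3.** Put $\lambda=\exp[\theta_1]$, $\pi=\lambda/(1+\lambda)$, and $Z=\sum_y\exp[q(y)]$. We have $\exp[q(y)]\le\lambda^{e(y)}$, with equality for $r$-colorable graphs. Summing over the subgraphs of a Turán graph gives $Z\ge(1+\lambda)^{E_r-O(1)}$.

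For an ordered partition $\Pi=(V_1,\dots,V_r)$, let $|\Pi|\le E_r$ count the pairs between parts. Call edges within parts *internal*, and call the other edges the *cross graph*. Let $Q_\Pi$ be the distribution with no internal edges and independent cross edges of probability $\pi$. The sum of $\lambda^e$ over graphs with a given internal graph $I$ and cross graph in $\mathcal A$ is

$$\lambda^{e(I)}(1+\lambda)^{|\Pi|}Q_\Pi(\mathcal A).$$

Call $\Pi$ *balanced* if all parts have at least $n/(2r)$ nodes. Otherwise $|\Pi|\le E_r-n^2/(8r^2)$. Let $W$ be the sum of $(1+\lambda)^{|\Pi|}$ over balanced partitions.

Call a cross graph *$\epsilon$-dense* if any two sets of at least $\epsilon n$ nodes in different parts have edge density at least $\pi/2$ between them. By Chernoff's bound, this fails with $Q_\Pi$-probability at most $4^n\exp[-\pi\epsilon^2n^2/8]$. We will use the following consequence of $\epsilon$-density. If $B\subseteq V_j$ and $|B|\ge\epsilon n$, then fewer than $\epsilon n$ nodes of any other part have fewer than $\pi|B|/2$ neighbors in $B$.

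*Step 1: uniqueness of colorings.* Fix $0<\epsilon<\pi/(4r^2)$ and a balanced $\Pi$. Under $Q_\Pi$, w.o.p. the graph is $\epsilon$-dense and each node has at least $\pi n/(4r)$ neighbors in every other part. Call such a graph *good*.

Consider a proper $r$-coloring of a good graph from which at most one edge has been deleted. Each part uses some color at least $\epsilon n$ times. By density, no color is used that often in two parts. So each part has exactly one such color, these colors are distinct, and fewer than $r\epsilon n$ nodes of a part have any other color. Every node is then adjacent to the main color of each other part, and must carry the main color of its own. Thus the coloring is unique up to permutation. In particular, $Z\ge W/(2\,r!)$.

*Step 2: proof of (b).* The $r$-colorable graphs contribute at most $(1+o(1))W$ to $Z$. Adding one internal edge to a good graph creates no copy of any $H_j$, and can be done in at least $cn^2$ ways. By Step 1, the resulting graph determines the unordered partition, and hence the added edge. So $Z\ge cn^2W$, which proves (b).

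*Step 3: constants for (a).* Let $H$ be a penalized graph with a critical edge, with $h>r$ nodes and weight $\beta$. Put $b=\pi^2/(20r)$. Choose $0<\xi\le\pi/(2r)$ so small that, for large $n$,

$$\Big[n\sum_{j\le\xi n}\binom nj\lambda^j\Big]^2\le\exp[bn/(2r)].$$

Set $\sigma=(\pi/2)^{h+1}\xi$, $\epsilon=\sigma/(4h)$, and $\kappa=\beta\sigma/(4\,h!)$. Then $\epsilon<\pi/(4r^2)$ and $r\epsilon<\xi$.

*Step 4: approximate structure.* Comparison with the empty graph shows that a $\kappa$-optimal graph has $O(n^2)=o(n^h)$ copies of $H$. Apply removal to this graph, then containers, and then removal to the containers. For each $\omega>0$, we obtain at most $\exp[\omega n^2]$ $H$-free graphs $\Gamma$ such that every $\kappa$-optimal graph has at most $\omega n^2$ edges outside one of them.

Choose $\eta(\omega)$, tending to 0 with $\omega$, such that $\sum_{j\le\omega n^2}\binom Nj\lambda^j\le\exp[\eta(\omega)n^2]$. The graphs attached to $\Gamma$ contribute at most $(1+\lambda)^{e(\Gamma)}\exp[\eta(\omega)n^2]$ to $Z$.

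Fix $\zeta>0$, and take $\zeta'$ from the stability theorem. For small $\omega\le\zeta$, the graphs attached to those $\Gamma$ with $e(\Gamma)<E_r-\zeta'n^2$ have total probability at most $\exp[-cn^2]$. Hence w.o.p. $Y$ has a partition with at most $2\zeta n^2$ internal edges.

Let $\Pi$ be a partition minimizing the number of internal edges of $Y$. There are at most $r^n$ partitions, and the sum of $\lambda^{e(I)}$ over the internal graphs in question is at most $\exp[\eta(2\zeta)n^2]$. Take $\zeta$ small. The bounds above for unbalanced partitions and for failure of density then show that w.o.p. $\Pi$ is balanced and the cross graph is $\epsilon$-dense.

*Step 5: rich edges.* Assume that these properties hold and that $Y$ is $\kappa$-optimal. Call a pair within a part *rich* if it has at least $\pi\xi n/2$ common neighbors in every other part. We claim that no internal edge is rich.

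Suppose that $uv$ is a rich edge in $V_1$. Color $H$ minus its critical edge with $r$ colors. The ends of that edge receive the same color, say 1, and we map them to $u$ and $v$. Embed the other nodes of color 1 in $V_1$, and the nodes of color $j\neq1$ in the common neighborhood of $u$ and $v$ in $V_j$.

We do this one node at a time, keeping a candidate set for each unembedded node. At each step, avoid the nodes already used and the at most $h\epsilon n$ nodes that would shrink some candidate set to less than a fraction $\pi/2$ of its size. All candidate sets retain at least $\sigma n$ nodes, so each step has at least $\sigma n/2$ choices.

As $h\ge3$, the edge $uv$ lies in at least $\sigma n/(2\,h!)$ copies of $H$. Deleting it increases $q$ by at least $2\kappa n-|\theta_1|$. This contradicts $\kappa$-optimality and proves the claim.

It follows that all internal degrees are below $\xi n$. Otherwise, by minimality of $\Pi$, some node $v$ has at least $\xi n$ neighbors in every part. By density, all but $r\epsilon n<\xi n$ of its internal neighbors then form a rich edge with $v$.

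*Step 6: no internal edges.* Fix a balanced $\Pi$. Consider internal graphs $I$ with degrees below $\xi n$ whose largest matching has $\nu\ge1$ edges. Every edge of $I$ meets one of the $2\nu$ matched nodes. By the choice of $\xi$, the sum of $\lambda^{e(I)}$ over these graphs is at most $\exp[b\nu n/(2r)]$.

At least $\nu/r$ edges of the matching lie in a single part. Under $Q_\Pi$, their richness events are independent. Each fails with probability at most $r\exp[-\pi^2n/(16r)]\le\exp[-bn]$, by Chernoff's bound. So the graphs that satisfy the conclusions of Step 5 and have an internal edge contribute at most

$$W\sum_{\nu\ge1}\exp[-b\nu n/(2r)]$$

to $Z$. Since $Z\ge W/(2\,r!)$, w.o.p. $Y$ has a balanced partition without internal edges. Consequently, for every set $\mathcal A$ of graphs,

$$P_\theta(Y\in\mathcal A)\le2\,r!\max_{\Pi\text{ balanced}}Q_\Pi(\mathcal A)+\exp[-cn].\tag{12}$$

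Step 1 now gives uniqueness of the partition. The total variation statement follows because $q=\theta_1e$ on $r$-colorable graphs. □

**Proof of Corollary 2.** Let $\mathcal A$ be the set of Turán graphs in Theorem 2(b), or the set of uniquely colorable graphs with balanced partition in Theorem 3(a), which also covers Theorem 2(c). Label each member of $\mathcal A$ by its partition.

A single change between members of $\mathcal A$ preserves the label. For Turán graphs no such change is possible. In the other case, a coloring of the larger graph is also a coloring of the smaller one. By symmetry, each label has probability at most $1/n$.

A stationary chain remains in $\mathcal A$ for $T$ steps with probability at least $1-(T+1)\exp[-cn]$. For $T\le\exp[cn/2]$, there is therefore a starting state from which the label is unchanged at time $T$ with probability at least $3/4$. The total variation distance from stationarity then exceeds $1/2$. □

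**Proof of Corollary 3.** The complete graph maximizes $e$, Turán graphs minimize the linear statistic (7), and bipartite graphs minimize $t$. So w.o.p. the sufficient statistics lie on the boundary of their convex support, where the maximum likelihood estimate does not exist (Barndorff-Nielsen 1978).

In each of the listed cases, the two distributions agree after conditioning on a common event that holds w.o.p. under both. The conditional distribution is a point mass in (a), uniform on one isomorphism class in (b), and a conditioned Bernoulli model in (c). □

**Proof of Results 1–3.** These are special cases of Theorems 2 and 3, using $w_2=5/8$, $w_3=7/22$, and the fact that every edge of an odd cycle is critical. □
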